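# A Short Proof of the $O(d\log N)$-Quantics Approximation of N-d Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Khoromskij's quantics approximation theorem. The exact rank bounds for exponential, trigonometric, polynomial and Chebyshev vectors follow from one identity for matrix powers. The substantial part concerns tensors that sample $f(x_1+\dots+x_d)$ on a uniform grid of size $N^d$, with $N=q^L$ and all arguments of $f$ in an interval $[a,b]$. It originally rests on sinc approximation. We replace this by the Lagrange remainder formula at equispaced nodes, which gives an explicit canonical rank bound for every Laplace transform converging absolutely at a point to the left of $a$. A second short argument covers every $f$ analytic on $[a,b]$. In both cases, entrywise accuracy $\varepsilon$ requires only $O(d\log N\log\varepsilon^{-1})$ stored numbers, with a constant depending on $f$, $[a,b]$ and $q$.

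*AMS Subject Classification:* 15A69, 41A30, 65D15

*Key words:* quantics folding, tensor train, canonical rank, exponential sums, Lagrange interpolation.

## 1 Introduction

### 1.1 The quantics theorem and its known proofs

The quantics method treats each digit of a grid index as a separate tensor index. Khoromskij [8] showed that exponential vectors then have rank 1, trigonometric and Chebyshev vectors have rank at most 2, and polynomial vectors of degree $m$ have rank at most $m+1$. He also obtained approximations of logarithmic size for tensors generated by certain analytic functions. By the *quantics theorem* we mean these results together, namely Lemmas 2.5, 2.6, 2.9, 2.12 and Proposition 2.8 of [8].

The exact bounds were first proved by induction and through ranks of unfolding matrices [8, 5]. Oseledets [11] later wrote down explicit cores from addition formulas.

The work lies in the analytic part. Lemma 2.12 of [8] *assumes* that $f$ is close to a sum of $M$ exponentials. For this assumption it refers to sinc approximation (see [6]), with a quoted rate that gives $M=O(\log\varepsilon^{-1}\log\log\varepsilon^{-1})$. That route needs a change of variable in the Laplace integral, continuation of the integrand to a strip, decay estimates there, and a quadrature theorem.

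Other constructions use Poisson summation [1], best approximation theory with elliptic integrals [2], or Gaussian quadrature [9, 12]. Polynomial approximation [5, 10] avoids exponential sums. However, it gives tensor train ranks $O(\log\varepsilon^{-1})$, and hence $O(\log^2\varepsilon^{-1})$ entries in each full core.

### 1.2 Why equispaced interpolation is enough

For Laplace transforms, the analysis reduces to the following statement, in which $f$ does not appear.

**Proposition 1.1** *Let $0<a\le b$, $m\in\mathbb N_+$, and $M=m\,(1+\lceil\log_2(eb/a)\rceil)$. There are numbers $t_1,\dots,t_M\ge0$ and bounded, real, piecewise polynomial functions $\lambda_1,\dots,\lambda_M$ such that*

$$\Big|e^{-tx}-\sum_{k=1}^M\lambda_k(t)\,e^{-t_kx}\Big|\le e^{-m}\qquad\text{for all } t\ge0,\ x\in[a,b]. \tag{1.1}$$

The proof, in §2.3, uses only the Lagrange remainder and the inequality $ye^{-y}\le e^{-1}$. Integrating (1.1) in $t$ gives the required exponential sum. No complex analysis or quadrature theory enters, and the measure need not be positive or smooth.

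The closest earlier argument is Rokhlin's Chebyshev interpolation of $e^{-tx}$ on dyadic intervals, devised for the fast Laplace transform [13]. The dyadic splitting is taken from there. We observe that equispaced nodes suffice. Their node polynomial cancels the factorial in the remainder, so neither Chebyshev nodes nor an estimate for $m!$ is needed. Approximating the kernel first and then integrating is also an old device; see Kammler [7].

### 1.3 Outline of the results

Section 2 states and proves the quantics theorem. The exact part, in §2.2, is the calculation of [8, 11] written once for all cases, and we claim no new idea there. The simplification is in §2.3, which proves the approximability that [8] imports, without the factor $\log\log\varepsilon^{-1}$. In §2.4 we treat Gaussian sums on uniform grids, for which [8] relies on a conjecture. Section 3 gives examples and shows that the rank bound must depend on the interval.

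## 2 Quantics approximation by elementary means

### 2.1 Tensor formats and the main statement

Fix integers $q\ge2$ and $L\ge1$, and put $N=q^L$. Write each index $n\in\{0,\dots,N-1\}$ as

$$n=\sum_{p=0}^{L-1}j_pq^p,\qquad j_p\in\{0,\dots,q-1\}.$$

An N-d tensor is an array $F(n_1,\dots,n_d)$ with $d$ such indices. Its *folding* is the same array regarded as a function of the $dL$ digits, listed variable by variable. All ranks below refer to the folding.

The *canonical rank* is at most $R$ if the folding is a linear combination of $R$ products of functions of single digits. This representation stores at most $(qdL+1)R$ numbers.

The *QTT rank* is at most $r$ if the folding is an ordered product of $dL$ matrices of size at most $r\times r$, each depending only on its own digit. The first is a row and the last is a column. These matrices, called *cores*, store at most $qdLr^2$ numbers.

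**Theorem 2.1**

*(A) For $c,c',z\in\mathbb C$ and $\alpha\in\mathbb R$, the following bounds hold, with real cores whenever the data are real.*

| | Vector indexed by $n=0,\dots,N-1$ | QTT rank at most |
|---|---|---|
| (i) | $cz^n$ | $1$ |
| (ii) | $z^n(c\cos\alpha n+c'\sin\alpha n)$ | $2$ |
| (iii) | the Chebyshev polynomial $T_m$ at the nodes $\cos\frac{\pi n}{N-1}$ | $2$ |
| (iv) | a polynomial of degree $m$ at the same nodes | $2m+1$ |
| (v) | a polynomial of degree $m$ at equispaced nodes | $m+1$ |

*In (i)–(iv) the same numbers bound the canonical rank over $\mathbb C$. For sums of such vectors the bounds add.*

*In the remaining items, let $a<b$, $f:[a,b]\to\mathbb R$, $\varepsilon>0$, and*

$$F(n_1,\dots,n_d)=f(x_0+h_1n_1+\dots+h_dn_d),$$

*where all arguments of $f$ lie in $[a,b]$.*

*(B) If*

$$\Big|f(x)-\sum_{k=1}^Mc_ke^{-t_kx}\Big|\le\varepsilon\qquad(a\le x\le b),\tag{2.1}$$

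*then $F$ is within $\varepsilon$, in the max-norm, of a tensor of canonical rank at most $M$.*

*(C) Let $f(x)=\int_{[0,\infty)}e^{-tx}\,d\mu(t)$, where $\mu$ is a real measure, possibly signed, with $K:=\int e^{-\sigma t}\,d|\mu|(t)<\infty$ for some $\sigma<a$. For $\varepsilon<K$, (2.1) holds with real $c_k$, with $t_k\ge0$, and with*

$$M=\Big\lceil\ln\frac K\varepsilon\Big\rceil\Big(1+\Big\lceil\log_2\frac{e(b-\sigma)}{a-\sigma}\Big\rceil\Big).\tag{2.2}$$

*(D) Let $f$ extend holomorphically to a neighbourhood of $[a,b]$. For $\varepsilon\le1/2$, (2.1) holds with real $c_k$, with $t_k=k-1$, and with $M\le C\ln\varepsilon^{-1}$, where $C=C(f,a,b)$.*

*Under either (C) or (D), the approximation of $F$ therefore stores $O(d\log N\log\varepsilon^{-1})$ numbers as $\varepsilon\to0$. The constant depends only on $f$, $[a,b]$ and $q$.*

Taking $x_0=dh$, $h_\ell=h$ and $i_\ell=n_\ell+1$ gives the tensor $f(hi_1+\dots+hi_d)$ of [8, Lemma 2.12(A)]. The hypothesis $a\le dh\le b/N$ made there puts its arguments in $[a,b]$. Item (B) of that lemma samples $f(\|x\|^2)$ at $x_\ell=\sqrt{hi_\ell}$, which gives the same tensor. Its item (C) is treated in §2.4.

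### 2.2 Exact representation of vectors

*Proof of (A) and (B).* For an $r\times r$ matrix $Z$ and vectors $u,v$, with $Z^0=I$,

$$u^TZ^nv=u^T\,Z^{j_0}\,Z^{j_1q}\cdots Z^{j_{L-1}q^{L-1}}\,v.\tag{2.3}$$

Absorbing $u^T$ and $v$ into the end factors gives a QTT representation of rank at most $r$. Sums correspond to block diagonal matrices $Z$. It remains to choose $Z$ in each case.

(i) Take $Z=z$. All factors are scalars, so the canonical rank is also at most 1.

(ii) Take
$$Z=z\begin{pmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{pmatrix},\qquad u=(c,c')^T,\qquad v=(1,0)^T.$$
The vector is also a combination of $(ze^{i\alpha})^n$ and $(ze^{-i\alpha})^n$, which gives the canonical bound.

(iii), (iv) Since $T_m(\cos\theta)=\cos m\theta$, case (iii) is contained in (ii). A polynomial of degree $m$ is a combination of $1,T_1,\dots,T_m$, which gives the bound $1+2m$.

(v) Let $Z$ be the shift $P(y)\mapsto P(y+1)$ on the $(m+1)$-dimensional space of polynomials of degree at most $m$. With $v=P$ and $u^T$ the evaluation at $0$, we have $u^TZ^nv=P(n)$.

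For (B), substitute the arguments of $F$ into (2.1). The $k$-th term becomes $c_ke^{-t_kx_0}\prod_{\ell}(e^{-t_kh_\ell})^{n_\ell}$, which has canonical rank at most 1 by (i). ∎

**Remark 2.2** A product of such vectors in $d$ different variables is represented by writing their factorizations one after another. Stored term by term, an $R$-term sum of exponential products takes at most $(qdL+1)R$ numbers, and a sum of trigonometric products at most $4qdLR$. For $d=1$ these are the counts of [8, Lemma 2.5].

### 2.3 Construction of the exponential sums

We use the Lagrange remainder formula. If $g$ is real and $m$ times continuously differentiable on an interval, and the polynomial $P$ of degree less than $m$ interpolates $g$ at distinct points $s_0,\dots,s_{m-1}$ of that interval, then for each $t$ in the interval there is a $\xi$ in it with

$$g(t)-P(t)=\frac{g^{(m)}(\xi)}{m!}\prod_{k=0}^{m-1}(t-s_k).$$

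*Proof of Proposition 1.1.* Put $\delta=1/(eb)$ and $J=\lceil\log_2(eb/a)\rceil$. Cut $[0,\infty)$ at the points $m\delta,\,2m\delta,\,4m\delta,\dots,2^Jm\delta$.

On the unbounded cell we have $t\ge2^Jm\delta\ge m/a$, so $e^{-tx}\le e^{-m}$. There we set all $\lambda_k$ to zero.

Each of the $J+1$ bounded cells has the form $[s,s+m\tau)$, where either $s=0$ and $\tau=\delta$, or $s=m\tau$. On it, interpolate $t\mapsto e^{-tx}$ at the nodes $s_k=s+k\tau$, $0\le k<m$. For $t\in[s_i,s_i+\tau)$,

$$\prod_{k=0}^{m-1}|t-s_k|\le(i+1)!\,(m-1-i)!\;\tau^m\le m!\,\tau^m.$$

The $m$-th derivative in $t$ has modulus at most $x^me^{-sx}$ on the cell. Hence the interpolation error is at most

$$(\tau x)^me^{-sx}=\begin{cases}(\delta x)^m\le e^{-m},& s=0,\\[2pt] (\tau x\,e^{-\tau x})^m\le e^{-m},& s=m\tau.\end{cases}$$

Let $t_1,\dots,t_M$ be the nodes of all bounded cells. Let $\lambda_k$ be the Lagrange basis polynomial of $t_k$ on its own cell, extended by zero. This gives (1.1). ∎

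*Proof of (C).* Apply Proposition 1.1 with $m=\lceil\ln(K/\varepsilon)\rceil$ to the variable $x-\sigma\in[a-\sigma,b-\sigma]$, and integrate against $e^{-\sigma t}d\mu(t)$. This gives (2.1) with error at most $Ke^{-m}\le\varepsilon$ and with

$$c_k=e^{\sigma t_k}\int\lambda_k(t)\,e^{-\sigma t}\,d\mu(t).\qquad∎$$

The class of analytic functions is left unspecified in [8]. Item (D) is included so that every choice of this class is covered. Its proof is Bernstein's classical argument [14, Ch. 8] in the variable $e^{-x}$. Chebyshev expansions in such a variable are also used in [4].

*Proof of (D).* Write $[e^{-b},e^{-a}]=[\gamma-\beta,\gamma+\beta]$. The function

$$\Phi(w)=f\big(-\ln(\gamma+\beta(w+w^{-1})/2)\big)$$

is holomorphic near the unit circle. It is therefore holomorphic and bounded, say by $B$, on some annulus $\rho^{-1}\le|w|\le\rho$ with $\rho>1$. Since $\Phi(e^{i\theta})$ is real and even in $\theta$, its Laurent coefficients satisfy $\varphi_{-k}=\varphi_k\in\mathbb R$. Cauchy's estimate gives $|\varphi_k|\le B\rho^{-|k|}$. Choosing $w=e^{i\theta}$ with $\gamma+\beta\cos\theta=e^{-x}$, we obtain

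$$f(x)=\varphi_0+2\sum_{k\ge1}\varphi_k\,T_k\Big(\frac{e^{-x}-\gamma}{\beta}\Big),\qquad a\le x\le b.$$

The terms with $k<M$ form a combination of $1,e^{-x},\dots,e^{-(M-1)x}$. The remaining terms have total modulus at most $2B\rho^{-M}/(1-\rho^{-1})$, which is at most $\varepsilon$ for some $M=O(\ln\varepsilon^{-1})$. ∎

This completes the proof of Theorem 2.1.

### 2.4 Gaussian sums on uniform grids

Item (C) of [8, Lemma 2.12] concerns $f(\|x\|^2)$ on a uniform grid. It assumes the conjecture that Gaussian vectors have small approximate QTT rank, uniformly in $N$. A bound logarithmic in the accuracy was later obtained by Fourier expansion [3]. Taylor's formula also suffices.

**Lemma 2.3** *(A) Let $\tau\ge0$ and $0<\eta<1$. The vector $(e^{-\tau(n+1)^2})_{n=0}^{N-1}$ is within $\eta$, in the max-norm, of a vector of QTT rank at most $16q^2\lceil\ln\eta^{-1}\rceil$.*

*(B) Assume (2.1) with all $t_k\ge0$, and put $S=\sum_k|c_k|$. Suppose that the tensor $f(h^2(i_1^2+\dots+i_d^2))$, $1\le i_\ell\le N$, has all its arguments in $[a,b]$. Then it is within $2\varepsilon$, in the max-norm, of a sum of $M$ tensors of QTT rank at most $16q^2\lceil\ln(2d(1+S/\varepsilon))\rceil$.*

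*Proof.* (A) Put $\Lambda=\lceil\ln\eta^{-1}\rceil$. If $\tau\ge\Lambda$, the zero vector suffices. Otherwise let $s\le L$ be the least positive integer with $\tau q^{2s}\ge\Lambda$, or let $s=L$ if there is none. Then $\tau q^{2s}\le q^2\Lambda$, and all entries with $n\ge q^s$ are at most $\eta$.

For $n<q^s$ we have $y:=\tau(n+1)^2\le q^2\Lambda$. The first $m=8q^2\Lambda$ terms of the Taylor series of $e^{-y}$ have error at most

$$y^m/m!\le(ey/m)^m\le(e/8)^m\le e^{-m}\le\eta.$$

They form a polynomial in $n$ of degree less than $2m$, which has QTT rank at most $2m$ by Theorem 2.1(A)(v). In (2.3), replace the $p$-th core by zero whenever $p\ge s$ and $j_p\ne0$. This sets the entries with $n\ge q^s$ to zero and keeps the others.

(B) After substitution, each exponential in (2.1) is a product of $d$ Gaussian vectors with entries in $[0,1]$. Replace these by the approximants from (A), with $\eta=\varepsilon/(2d(S+\varepsilon))$. Since $d\eta\le1$, the whole sum changes by at most $S((1+\eta)^d-1)\le2d\eta S\le\varepsilon$. Remark 2.2 gives the rank bound. ∎

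The proof of (B) applies to any $\eta$-accurate Gaussian approximants, so it also gives the conditional statement of [8]. We make no claim about the particular rank value 4 suggested by the experiments there.

## 3 Examples and dependence on the interval

### 3.1 Model potentials

**Example 1.** The functions $1/x$, $e^{-\alpha\sqrt x}/\sqrt x$ with $\alpha\ge0$, and $e^{-\alpha\sqrt x}$ with $\alpha>0$ are the Laplace transforms of the positive densities

$$1,\qquad \frac{e^{-\alpha^2/(4t)}}{\sqrt{\pi t}},\qquad \frac{\alpha\,e^{-\alpha^2/(4t)}}{2\sqrt{\pi t^3}}.$$

They generate $1/(x_1+\dots+x_d)$ and the Newton, Yukawa and Slater functions considered in [8]. For $a>0$, Theorem 2.1(C) applies to all of them with $\sigma=a/2$ and $K=f(a/2)$. No estimate specific to the kernel is required.

**Example 2.** The function $\sin(\alpha\sqrt x)/\sqrt x$, $\alpha\in\mathbb R$, generates $\sin(\alpha\|x\|)/\|x\|$. It is entire, so Theorem 2.1(D) applies on $[0,b]$.

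### 3.2 Grids approaching a singularity

If the interval varies with the grid as $[a,b]=[dh,dhN]$, then (2.2) with $\sigma=a/2$ contains a factor of order $\log N$. Some growth with $N$ is unavoidable in this situation, whichever proof is used.

**Proposition 3.1** *Let $q=d=2$, $f(x)=1/x$ and $h=1/(2N)$, so that $[a,b]=[1/N,1]$. Every tensor within $1/4$, in the max-norm, of $f(hi+hi')$, $1\le i,i'\le N$, has canonical rank greater than $L/6$.*

*Proof.* The canonical rank is at least the matrix rank in $(i,i')$. Keep the rows and columns with indices $i_k=64^k$, $0\le k\le L/6$, and multiply each by $w_k=\sqrt{i_k/N}\le1$.

The exact matrix now has entries $2\sqrt{i_ki_l}/(i_k+i_l)\le2\cdot8^{-|k-l|}$. Its diagonal entries equal 1, and its off-diagonal row sums are below $4/7$. The scaled error has absolute row sums at most $\frac14\sum_lw_l<2/7$. The approximating submatrix is thus strictly diagonally dominant, and has rank $\lfloor L/6\rfloor+1$. ∎

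## 4 Conclusions

The exact quantics ranks follow from the law of exponents (2.3). For Laplace transforms as in Theorem 2.1(C), the bound $O(d\log N\log\varepsilon^{-1})$ on a fixed interval needs only one further tool, the Lagrange remainder. For general analytic functions, Cauchy's estimate takes its place.

These bounds count stored numbers and do not address rounding errors, since the coefficients $c_k$ may be large and of both signs. For completely monotone functions, the deeper theory of [2] gives a number of terms of the same order as (2.2), with a smaller constant.
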